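\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bt}{\widetilde b}
\newcommand{\ths}{\theta_\gamma^{\ast}}
\newcommand{\thd}{\theta_\gamma^{\dagger}}
\newcommand{\bn}{\bar n}
\newcommand{\bzeta}{\bar\zeta}
\DeclareMathOperator{\diam}{diam}

\title{\bf A Short Proof of the Latent Bias Bound\\ for Hierarchical Gamma-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical gamma-divergence is a method for fitting linear mixed models when both the errors and the random effects may contain outliers. Its main theoretical guarantee, due to Sugasawa, Hui and Welsh, is that the latent bias is $O(\nu)$, where $\nu$ bounds the overlap between the model and the contamination. We prove this theorem, with an explicit constant, from a single second derivative. The proof needs no expansion of the contaminated distribution, no law of large numbers and no comparison of objective functions. It shows that a profiled random effect always keeps one density weight large, so that the hypothesis of the theorem bounds $\nu$ away from zero. The theorem is therefore true, but it does not imply that distant outliers cause little bias. This limitation belongs to the statement: we give an example in which our bound is attained up to an absolute factor. Under additional conditions, we also obtain a linear bound that is informative for light contamination.
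\end{abstract}

\section{Introduction}\label{sec:intro}

Linear mixed models (LMMs) describe clustered data through two sources of variation, the random effects and the errors. Both are usually taken to be normal, and outliers in either can distort a likelihood-based fit \citep[see][]{Koller2016}. To address this, \citet{SHW2024} applied the $\gamma$-divergence \citep{Jones2001,FE2008} at each level of the model. Their main theorem concerns the latent bias, that is, the change that contamination causes in the maximizer of the limiting objective function. It states that this bias is $O(\nu)$ when certain overlap integrals are at most $\nu$.

Earlier analyses of latent bias are of two kinds: 1) those that compare the contaminated and uncontaminated objective functions \citep{FE2008,KF2013,KF2017}; 2) those that work with a normalized estimating equation \citep{F2013}. The argument of \citet{SHW2024}, which is the only one we know of for their theorem, is of the first kind. It splits the marginal density according to which components are contaminated, averages the contamination probabilities over clusters, and expands two logarithms uniformly in the parameter. This gives an inequality between objective functions with an error of order $\nu$, from which the bound on their maximizers is inferred directly. That last step needs a further argument, since functions within $\nu$ of each other need not have maximizers within $O(\nu)$. For comparison, \citet[Theorem 2]{KF2013} assume a lower bound on a Hessian and obtain a bias of the order of the square root of the overlap.

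In this article, we replace all of these steps by one observation. At a maximizing random effect, either the random effect itself or one of the residuals is of moderate size, however extreme the data are. The overlap integrals therefore cannot all be small, and the theorem follows from its compactness condition. The observation adapts the known fact that every mode of a Gaussian mixture lies near one of the component means, which \citet[Theorem 4.4]{ZY2019} also derive from the second-order condition for a maximum. We prove the version needed here in full.

Such a proof raises the question of whether a finer analysis would extract more from the same assumptions. We show that, in general, it would not: the bias can exceed a quarter of the diameter of the parameter set while $\nu$ stays fixed. We also show that any proof with a constant free of the contamination must use some property of the predictor beyond its estimating equation.

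Section~\ref{sec:model} sets out the model and the limiting objective functions. Section~\ref{sec:robust} states the theorem and two complementary results, and Section~\ref{sec:dis} discusses their interpretation. Proofs are in the Supplementary Material, where Section~\ref{sec:proof} contains the whole proof of the theorem.

\section{Hierarchical $\gamma$-Divergence under Contamination}\label{sec:model}

\subsection{Model and profile predictor}

For clusters $i=1,\ldots,m$ and observations $j=1,\ldots,n_i$, consider the LMM
\[
y_{ij}=x_{ij}^\top\beta+z_{ij}^\top b_i+\varepsilon_{ij},
\qquad b_i\sim N_q(0,R),\quad \varepsilon_{ij}\sim N(0,\sigma^2),
\]
with independent random effects and errors. The parameter $\theta=(\beta^\top,\sigma^2,{\rm vech}(R)^\top)^\top$ ranges over a set $\Theta$ on which $\sigma^2>0$ and $R$ is positive definite. Let $y_i=(y_{i1},\ldots,y_{in_i})^\top$, $N=\sum_i n_i$ and $\bn=\lim_m N/m$, and let $\Sigma_i$ be the covariance matrix of $y_i$ under the model. Fix $\gamma>0$, write $\phi$ and $\phi_q$ for normal densities, and put
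\[
U_{ij}(b)=\phi(y_{ij};x_{ij}^\top\beta+z_{ij}^\top b,\sigma^2)^\gamma,\qquad
U_i(b)=\sum_{j=1}^{n_i}U_{ij}(b),\qquad
V(b)=\phi_q(b;0,R)^\gamma .
\]
The estimator of \citet{SHW2024} maximizes
\begin{equation}\label{eq:D}
\frac N\gamma\log\Big\{\frac1N\sum_{i=1}^mU_i(b_i)\Big\}
+\frac m\gamma\log\Big\{\frac1m\sum_{i=1}^mV(b_i)\Big\}+mC_\gamma(\theta)
\end{equation}
jointly in $\theta$ and $b_1,\ldots,b_m$, where
\[
C_\gamma(\theta)=\frac{1+2\gamma}{2(1+\gamma)}\Big(\frac Nm\log\sigma^2+\log\det R\Big)-\frac1{2m}\sum_{i=1}^m\log\det\Sigma_i .
\]
The weighted estimating equation for $b_i$ is $\nabla F_i(b_i)=0$, with
\begin{equation}\label{eq:F}
F_i(b)=U_i(b)/A+V(b)/B,
\end{equation}
where the normalizers $A,B>0$ are the two averages in \eqref{eq:D}, held fixed when differentiating.

In the limiting theory, the random effects are profiled out by a solution $\bt_i=\bt_i(y_i;\theta)$ of this equation. The equation may have several roots, and profiling selects a maximum. Accordingly, \emph{$\bt_i$ denotes any local or global maximizer of $F_i$}, chosen measurably in $y_i$, and the positive normalizers are arbitrary. Section~\ref{sec:pred} checks that this covers a unique root, and that the proof also applies to the exact finite-sample maximizer of \eqref{eq:D}.

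\subsection{Contamination and limiting objective functions}

Let $\theta^\ast$ be the true parameter, let $G(y_i)$ be the uncontaminated density of $y_i$, and write $\phi^\ast_{ij}=\phi(y_{ij};x_{ij}^\top\beta^\ast+z_{ij}^\top b_i,\sigma^{\ast2})$. Under contamination, $b_i$ has density $(1-\zeta_{2i})\phi_q(b_i;0,R^\ast)+\zeta_{2i}\delta(b_i)$. Given $b_i$, the responses are independent with densities $(1-\zeta_{1ij})\phi^\ast_{ij}+\zeta_{1ij}\delta(y_{ij}|b_i)$. Here $\delta(\cdot)$ and $\delta(\cdot|b_i)$ are arbitrary probability densities. We write $f_c(y_i)$ for the resulting marginal density, and $\zeta_i=1-(1-\zeta_{2i})\prod_j(1-\zeta_{1ij})$ for the probability that cluster $i$ is contaminated.

For $f=G$ or $f=f_c$, define
\begin{gather*}
A_m(\theta;f)=\frac1{m\bn}\sum_{i=1}^m\int U_i(\bt_i)f(y_i)\,dy_i,\qquad
B_m(\theta;f)=\frac1m\sum_{i=1}^m\int V(\bt_i)f(y_i)\,dy_i,\\
L(\theta;f)=\lim_{m\to\infty}\Big\{\frac\bn\gamma\log A_m(\theta;f)+\frac1\gamma\log B_m(\theta;f)+C_\gamma(\theta)\Big\}.
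\end{gather*}
Let $\ths$ maximize $L(\cdot\,;G)$ and let $\thd$ maximize $L(\cdot\,;f_c)$. The latent bias is $\thd-\ths$.

Separation is measured against three contamination scenarios. For a nonzero pattern $s_i\in\{0,1\}^{n_i}$ of outlying errors, put $P_{s_i}=\prod_j\{(1-\zeta_{1ij})\phi^\ast_{ij}\}^{1-s_{ij}}\{\zeta_{1ij}\delta(y_{ij}|b_i)\}^{s_{ij}}$ and
\[
h_1=\int\prod_j\phi^\ast_{ij}\,\delta(b_i)\,db_i,\qquad
h_2=\int P_{s_i}\delta(b_i)\,db_i,\qquad
h_3=\int P_{s_i}\phi_q(b_i;0,R^\ast)\,db_i .
\]
Note that $h_1$ is a probability density in $y_i$. The overlap integrals are
\[
\nu_{1ijk}(\theta)=\int U_{ij}(\bt_i)h_k(y_i)\,dy_i,\qquad
\nu_{2ik}(\theta)=\int V(\bt_i)h_k(y_i)\,dy_i,
\]
and the restricted parameter space is
\[
\Omega_\nu=\{\theta\in\Theta:\ \nu_{1ijk}(\theta)\le\nu\text{ and }\nu_{2ik}(\theta)\le\nu\text{ for all }i,j,k,s_i\}.
\]
\citet{SHW2024} also write the first integral with a sum over $j$. Bounding that sum by $\nu$ is a stronger requirement, and our proof applies to it unchanged.

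\section{Bounds on the latent bias}\label{sec:robust}

\subsection{Main result}

The following is Theorem 1 of \citet{SHW2024} with the constant made explicit. Let $n_{\min}=\min_i n_i$ and
\[
K(\theta)=\sqrt e\,\big\{n_{\min}(2\pi\sigma^2)^{\gamma/2}+\det(2\pi R)^{\gamma/2}\big\}.
\]

\begin{thm}\label{thm:main}
Assume conditions (C1)--(C4) of Section~\ref{sec:proof}, and let $\nu$ be such that $\thd,\ths\in\Omega_\nu$. Then $K(\ths)\,\nu\ge1$ and
\begin{equation}\label{eq:main}
\|\thd-\ths\|\le K(\ths)\diam(\Omega_\nu)\,\nu .
\end{equation}
In particular, $\thd=\ths+O(\nu)$.
\end{thm}

The original statement does not specify what the implied constant may depend on. Since $\Omega_\nu$ shrinks as $\nu$ decreases, the constant in \eqref{eq:main} for one value of $\nu$ serves for all smaller values. If $\Theta$ is bounded, the single constant $\diam(\Theta)\sup_\Theta K$ serves for every $\nu$, all contamination densities and all contamination probabilities. Of the four conditions, the proof uses only the compactness condition (C4).

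\subsection{Sharpness}

Consider the LMM with $n_i=q=1$, $x_{ij}=z_{ij}=1$, known variances $\sigma^2=R=1$, and $\beta^\ast=0$, so that $\theta$ may be identified with $\beta$. Let $\zeta_{1ij}=0$ and $\zeta_{2i}=\zeta$. We call this the location model. It satisfies (C1)--(C3).

\begin{prop}\label{prop:sharp}
In the location model, the following hold for every $\gamma>0$.
\begin{itemize}
\item[(a)] Let $\Theta=[-a,a]$, $\delta(b)=\phi(b;a,1/2)$ and $\nu=(2\pi)^{-\gamma/2}$, so that $\Omega_\nu=\Theta$. There is a $\zeta<1/2$ such that, for all large $a$ and a predictor that maximizes both limiting objective functions,
\[
\|\thd-\ths\|>\frac{\diam(\Omega_\nu)}4=\frac{1}{8\sqrt e}\,K(\ths)\diam(\Omega_\nu)\,\nu .
\]
\item[(b)] Let $\Theta=[-1,1]$, $\delta(b)=\phi(b;a,1)$ and $0<\zeta<1$. Replace $\bt_i$ by $(y_i-\beta)/2$, which solves the estimating equation but is not always a maximum. For large $a$ there are numbers $\nu_a$ such that $\Omega_{\nu_a}$ is compact and contains $\thd$ and $\ths$, while $\nu_a\to0$ and $\|\thd-\ths\|/\nu_a\to\infty$ as $a\to\infty$.
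\end{itemize}
\end{prop}

Part (a) shows that the diameter cannot be removed from \eqref{eq:main}, even when outliers are a minority. Part (b) shows that a bound uniform in the contamination would be false if $\bt_i$ were allowed to be an arbitrary root. The argument of \citet{SHW2024} uses no property of $\bt_i$, so it cannot by itself give such a bound.

\subsection{Light contamination}

The quantity $\nu$ stays large because $h_1$ has unit mass, however rarely its scenario occurs. An overlap that does account for the contamination probabilities is
\[
\eta=\limsup_{m\to\infty}\frac1m\sum_{i=1}^m\int\{U_i(\bt_i)+V(\bt_i)\}\{f_c(y_i)-(1-\zeta_i)G(y_i)\}\,dy_i,
\]
evaluated at $\ths$. It tends to zero with the mean contamination probability $\bzeta=E(\zeta_i)$. The linear rate persists for $\eta$ under a further condition (C5), whose main part is quadratic growth of the uncontaminated objective function. This result is not needed for Theorem~\ref{thm:main}.

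\begin{prop}\label{prop:light}
Assume (C1)--(C3) and condition (C5) of Section~\ref{sec:light}. There is a constant $C$, free of the contamination densities and probabilities, such that almost surely
\[
\|\thd-\ths\|\le C\bzeta\le CK(\ths)\,\eta .
\]
\end{prop}

\section{Discussion}\label{sec:dis}

We have derived the $O(\nu)$ bound for hierarchical $\gamma$-divergence from the convexity of the Gaussian kernel in its tails. The proof also changes how the bound should be read. For the ordinary $\gamma$-divergence, the overlap tends to zero as the outliers move away. In the hierarchical version, a cluster keeps a substantial weight at one of the two levels wherever its responses lie. As a result, the right-hand side of \eqref{eq:main} is never smaller than $\diam(\Omega_\nu)$, and Proposition~\ref{prop:sharp}(a) shows that the assumptions allow a bias of that order.

None of this contradicts the good numerical performance reported by \citet{SHW2024}. Explaining that performance under heavy contamination would need a different separation condition, perhaps one that asks for a small weight only at the contaminated level. We leave this for future work.

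\begin{thebibliography}{99}

\bibitem[Bonnans and Shapiro(2000)]{BS2000}
Bonnans, J. F. and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer, New York.

\bibitem[Fujisawa(2013)]{F2013}
Fujisawa, H. (2013). Normalized estimating equation for robust parameter estimation. \emph{Electronic Journal of Statistics}, 7:1587--1606.

\bibitem[Fujisawa and Eguchi(2008)]{FE2008}
Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{Journal of Multivariate Analysis}, 99:2053--2081.

\bibitem[Jones et~al.(2001)]{Jones2001}
Jones, M. C., Hjort, N. L., Harris, I. R., and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88:865--873.

\bibitem[Kanamori and Fujisawa(2013)]{KF2013}
Kanamori, T. and Fujisawa, H. (2013). Robust estimation under heavy contamination using enlarged models. arXiv:1311.5301.

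\bibitem[Kawashima and Fujisawa(2017)]{KF2017}
Kawashima, T. and Fujisawa, H. (2017). Robust and sparse regression via $\gamma$-divergence. \emph{Entropy}, 19:608.

\bibitem[Koller(2016)]{Koller2016}
Koller, M. (2016). robustlmm: An R package for robust estimation of linear mixed-effects models. \emph{Journal of Statistical Software}, 75(6).

\bibitem[Lyapunov(1940)]{L1940}
Lyapunov, A. A. (1940). Sur les fonctions-vecteurs compl\`etement additives. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 4:465--478.

\bibitem[Sugasawa et~al.(2024)]{SHW2024}
Sugasawa, S., Hui, F. K. C., and Welsh, A. H. (2024). Robust linear mixed models using hierarchical gamma-divergence. arXiv:2407.01883.

\bibitem[Zickert and Yarman(2019)]{ZY2019}
Zickert, G. and Yarman, C. E. (2019). Gaussian mixture model decomposition of multivariate signals. arXiv:1909.00367.

\end{thebibliography}

\newpage
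\begin{center}
{\Large\bf Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Conditions and Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The regularity conditions are those of \citet{SHW2024}.
\begin{itemize}
\item[(C1)] All cluster sizes are less than a constant $C_1$.
\item[(C2)] The covariates are uniformly bounded, and the eigenvalues of $n_i^{-1}\sum_jx_{ij}x_{ij}^\top$ and $n_i^{-1}\sum_jz_{ij}z_{ij}^\top$ lie in a fixed compact subinterval of $(0,\infty)$.
\item[(C3)] The contamination probabilities are independent of $y_i$ and $b_i$, and the $\zeta_i$ are independent with common mean $\bzeta$.
\item[(C4)] The set $\Omega_\nu$ is compact.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=\ths$, and put $\kappa_1=(2\pi\sigma^2)^{\gamma/2}$ and $\kappa_2=\det(2\pi R)^{\gamma/2}$. We claim that, for every $i$ and every $y_i$,
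\begin{equation}\label{eq:key}
\kappa_1\sum_{j=1}^{n_i}U_{ij}(\bt_i)+\kappa_2V(\bt_i)\ge e^{-1/2}.
\end{equation}
For real $t$ we have $\kappa_1U_{ij}(t\bt_i)=e^{-\ell_j(t)^2/2}$ and $\kappa_2V(t\bt_i)=e^{-\ell_0(t)^2/2}$, with the affine functions
\[
\ell_j(t)=\sqrt\gamma\,(y_{ij}-x_{ij}^\top\beta-t\,z_{ij}^\top\bt_i)/\sigma\quad(1\le j\le n_i),\qquad
\ell_0(t)=t\,(\gamma\,\bt_i^\top R^{-1}\bt_i)^{1/2}.
\]
If \eqref{eq:key} fails, then $\ell_j(1)^2>1$ for all $j=0,\ldots,n_i$. At $t=1$, the second derivative
\[
\frac{d^2}{dt^2}e^{-\ell_j^2/2}=(\ell_j')^2(\ell_j^2-1)\,e^{-\ell_j^2/2}
\]
is then nonnegative for every $j$, and it is positive for $j=0$ because $\ell_0'=\ell_0(1)\ne0$. By \eqref{eq:F}, $F_i(t\bt_i)$ is a combination of these functions with positive coefficients. Its second derivative at $t=1$ is thus positive, which is impossible at a local maximum. This proves \eqref{eq:key}.

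Now choose $i$ with $n_i=n_{\min}$ and integrate \eqref{eq:key} against the probability density $h_1$. Since $\ths\in\Omega_\nu$,
\[
e^{-1/2}\le\kappa_1\sum_{j=1}^{n_i}\nu_{1ij1}(\ths)+\kappa_2\,\nu_{2i1}(\ths)\le(n_{\min}\kappa_1+\kappa_2)\,\nu ,
\]
that is, $K(\ths)\,\nu\ge1$. Both $\thd$ and $\ths$ lie in $\Omega_\nu$, whose diameter is finite by (C4). Hence
\[
\|\thd-\ths\|\le\diam(\Omega_\nu)\le K(\ths)\diam(\Omega_\nu)\,\nu .\qedhere
\]
\end{proof}

\section{Other readings of the predictor}\label{sec:pred}

\paragraph{A unique root.}
The function $F_i$ attains its supremum, so a unique root of $\nabla F_i=0$ is a maximizer. Indeed, suppose that a maximizing sequence tends to infinity. Pass to a subsequence on which each residual either converges or diverges in absolute value. The convergent residuals take their limiting values at some finite $b'$, because the range of an affine map is closed. All other terms of $F_i$, including $V/B$, tend to zero but are positive at $b'$. This gives $F_i(b')>\sup F_i$, a contradiction.

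\paragraph{The finite-sample maximizer.}
Suppose instead that $(\bt_1,\ldots,\bt_m)$ maximizes \eqref{eq:D} for the given $\theta$. Under (C1) and (C2), inequality \eqref{eq:key} holds with $1/3$ in place of $e^{-1/2}$, for every data set, once $m$ exceeds a constant depending only on $C_1$. Theorem~\ref{thm:main} then holds with $3$ in place of $\sqrt e$.

To see this, let $u_i=\kappa_1U_i(\bt_i)$ and $v_i=\kappa_2V(\bt_i)$. The predictor maximizes $\bar u^N\bar v^m$, where $\bar u=N^{-1}\sum_iu_i\le1$ and $\bar v=m^{-1}\sum_iv_i\le1$. In any cluster, the choice $b_i=0$ gives $v_i=1$. By (C2), another choice fits one response exactly and gives $u_i\ge1$. Making each choice in $\lfloor m/2\rfloor\ge m/3$ clusters shows that the maximum is at least $(3C_1)^{-N-m}$. Since $m\le N\le C_1m$, we get $\min(\bar u,\bar v)\ge(3C_1)^{-C_1-1}$. Thus, for large $m$, both $S=\sum_{l\ne i}u_l$ and $T=\sum_{l\ne i}v_l$ are at least one. Comparing $\bt_i$ with the same two choices in cluster $i$ alone, and multiplying the two inequalities, gives
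\[
(S+u_i)^{2N}(T+v_i)^{2m}\ge\{S(S+1)\}^N\{T(T+1)\}^m .
\]
As $(x+1/3)^2<x(x+1)$ for $x\ge1$, it follows that $\max(u_i,v_i)\ge1/3$.

\section{Proof of Proposition~\ref{prop:sharp}}

Put $\omega(t)=\phi(t;0,1)^\gamma$. In the location model, $U_i(b)=\omega(y_i-\beta-b)$, $V(b)=\omega(b)$, $G=\phi(\cdot\,;0,2)$, $f_c=(1-\zeta)G+\zeta h_1$ and $h_2=h_3=0$. The term $C_\gamma$ is constant.

\begin{proof}[Proof of (a)]
Here $h_1=\phi(\cdot\,;a,3/2)$, and $\Omega_\nu=\Theta$ because $\omega\le\omega(0)=\nu$. Let
\[
M(t)=\max_b\{\omega(t-b)+\omega(b)\}=\max_{0\le\lambda\le1}\{\omega(\lambda t)+\omega((1-\lambda)t)\},
\]
and let $b(t)$ be the smallest maximizing $b$, which is a Borel function of $t$. Then $t-b(t)$ is also a maximizer, and exchanging the two exchanges the values of $U_i$ and $V$.

We use the following form of the convexity theorem of \citet{L1940}: for integrable functions $g_1,g_2$ on $\mathbb R$, there is a Borel set $E$ with $\int_Eg_l=\frac12\int g_l$ for $l=1,2$. For each $\beta$, write $t=y_i-\beta$, and apply this to the products of $\omega(t-b(t))-\omega(b(t))$ with $G$ and with $h_1$. Set $\bt_i=b(t)$ for $y_i\in E$, and $\bt_i=t-b(t)$ otherwise. Then, for both $f=G$ and $f=f_c$,
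\[
A_m(\beta;f)=B_m(\beta;f)=\frac12\int M(y-\beta)f(y)\,dy .
\]
So $\bt_i$ maximizes \eqref{eq:F} with its own normalizers. By the inequality of arithmetic and geometric means, no predictor gives a larger value of either objective function.

The function $M-\omega(0)$ is continuous, even and nonincreasing in $|t|$, and it lies between $\omega(t)$ and $\omega(t/2)$. Hence it equals $\int1\{|t|<\rho\}\,\mu(d\rho)$ for a finite nonzero measure $\mu$ on $(0,\infty)$. With $Z\sim N(0,1)$, define
\begin{equation}\label{eq:psi}
\psi_v(t)=E\,M(\sqrt vZ-t)-\omega(0)=\int P(|\sqrt vZ-t|<\rho)\,\mu(d\rho).
\end{equation}
This function is even and decreases strictly to zero in $|t|$, and $\psi_{3/2}(0)>\psi_2(0)$. Since $\ths$ maximizes $\psi_2$, we have $\ths=0$. Similarly, $\thd$ maximizes
\[
H(\beta)=(1-\zeta)\psi_2(\beta)+\zeta\psi_{3/2}(\beta-a).
\]
Choose $\zeta<1/2$ with $\zeta\psi_{3/2}(0)>(1-\zeta)\psi_2(0)$. For large $a$ and all $\beta\le a/2$,
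\[
H(\beta)\le(1-\zeta)\psi_2(0)+\zeta\psi_{3/2}(a/2)<\zeta\psi_{3/2}(0)\le H(a).
\]
Therefore $\thd>a/2=\diam(\Omega_\nu)/4$. Finally, $K(\ths)\,\nu=2\sqrt e$.
\end{proof}

\begin{proof}[Proof of (b)]
With $\bt_i=(y_i-\beta)/2$ we have $U_i(\bt_i)=V(\bt_i)$. The normalizers are then equal, and $\nabla F_i(\bt_i)=0$ by symmetry. A Gaussian integral gives
\[
\int\omega\Big(\frac{y-\beta}2\Big)\phi(y;a,2)\,dy=g(a-\beta),\qquad
g(t)=\frac{\omega(0)}{\sqrt{1+\gamma/2}}\exp\Big(-\frac{\gamma t^2}{8+4\gamma}\Big).
\]
Thus $\ths=0$, and $\thd$ maximizes $(1-\zeta)g(\beta)+\zeta g(a-\beta)$. As $a\to\infty$, the second term vanishes uniformly on $[-1,1]$, so $\thd\to0$. For large $a$ the maximum is interior, and
\[
(1-\zeta)\,\thd\,g(\thd)=\zeta\,(a-\thd)\,g(a-\thd).
\]
In particular $\thd>0$. Put $\nu_a=g(a-\thd)$, which tends to zero. Both overlap integrals for $h_1$ equal $g(a-\beta)$, so $\Omega_{\nu_a}=[-1,\thd]$. This set is compact and contains both maximizers, and
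\[
\frac{\thd-\ths}{\nu_a}=\frac{\zeta\,(a-\thd)}{(1-\zeta)\,g(\thd)}\to\infty .\qedhere
\]
\end{proof}

\section{Additional Condition and Proof of Proposition~\ref{prop:light}}\label{sec:light}

\begin{itemize}
\item[(C5)] The set $\Theta$ is compact. The averages $A_m(\theta;G)$ and $B_m(\theta;G)$ converge pointwise to positive Lipschitz functions $A(\theta)$ and $B(\theta)$. The predictor, which is the same in both objective functions, is a global maximizer of \eqref{eq:F} with these normalizers. For some $c>0$ and all $\theta\in\Theta$,
\[
L(\ths;G)-L(\theta;G)\ge c\,\|\theta-\ths\|^2 .
\]
\end{itemize}
For example, (C5) holds in the setting of Proposition~\ref{prop:sharp}(a). There $A=B=\{\omega(0)+\psi_2\}/2$, and \eqref{eq:psi} shows that $\psi_2$ is smooth, has its unique maximum at zero, and satisfies $\psi_2''(0)<0$.

The proof follows the standard argument for a Lipschitz perturbation under quadratic growth \citep[Chapter 4]{BS2000}.

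\begin{proof}[Proof of Proposition~\ref{prop:light}]
All implied constants are free of the contamination. The function $f_c-(1-\zeta_i)G$ is nonnegative with integral $\zeta_i$, so $\int|f_c-G|\,dy_i\le2\zeta_i$. By (C3) and the strong law of large numbers, $m^{-1}\sum_i\zeta_i\to\bzeta$ almost surely. Integrating \eqref{eq:key} against $f_c-(1-\zeta_i)G$ and averaging over $i$ gives $\bzeta\le K(\ths)\,\eta$.

It remains to show that $\tau=\|\thd-\ths\|$ is $O(\bzeta)$. Since $\Theta$ is bounded, we may assume that $\bzeta$ is below a small fixed constant. Each of $U_{ij}$, $V$ and their first derivatives in $\theta$ is a Gaussian kernel times a polynomial, in the residual or in $b$. By (C1), (C2) and compactness, $U_i$, $V$ and these derivatives are bounded on the convex hull of $\Theta$, uniformly in $i$, $y_i$ and $b$. Hence $\max_bF_i(b)$ is Lipschitz on $\Theta$, uniformly in $i$ and $y_i$. It follows that
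\begin{align*}
\Lambda_m(\theta)&=\bn\,\frac{A_m(\theta;f_c)-A_m(\theta;G)}{A(\theta)}+\frac{B_m(\theta;f_c)-B_m(\theta;G)}{B(\theta)}\\
&=\frac1m\sum_{i=1}^m\int\max_bF_i(b)\,\{f_c(y_i)-G(y_i)\}\,dy_i
\end{align*}
has Lipschitz constant $O(\bzeta)+o(1)$ as $m\to\infty$. The two numerators in the first line are also $O(\bzeta)+o(1)$. Expanding the logarithms, we obtain, for each $\theta$,
\[
\Delta(\theta):=L(\theta;f_c)-L(\theta;G)=\gamma^{-1}\Lambda_m(\theta)+O(\bzeta^2)+o(1).
\]
Since $\thd$ maximizes $L(\cdot\,;f_c)$, letting $m\to\infty$ gives
\[
c\,\tau^2\le L(\ths;G)-L(\thd;G)\le\Delta(\thd)-\Delta(\ths)=O(\bzeta\tau+\bzeta^2),
\]
and so $\tau=O(\bzeta)$.
\end{proof}

\end{document}
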